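\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Even}{Even}
\DeclareMathOperator{\Odd}{Odd}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Second-Order Coverage of the Residual Bootstrap for Conditional Value-at-Risk and Expected Shortfall}
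\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the coverage probabilities of fixed-design residual bootstrap intervals for conditional risk measures in the GARCH(1,1) model, up to an error of smaller order than $n^{-1/2}$. For the conditional Value-at-Risk the coverage error has an explicit leading term of order $n^{-1/2}$. At all usual confidence levels this term is negative for the equal-tailed percentile interval and positive for the reversed-tails interval, whatever the parameters and the current state of the volatility. For the conditional Expected Shortfall the term vanishes for both intervals and for the symmetric interval. This proves and explains the contrast between the simulation findings of Beutner, Heinemann and Smeekes (2024) and those of Heinemann and Telg (2018). A plug-in adjustment of the nominal level removes the leading error for the Value-at-Risk.
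\end{abstract}

\section{Introduction}

A risk forecast from a fitted volatility model inherits the sampling error of the fit. This error is commonly reported by means of a residual bootstrap interval (Christoffersen and Gon\c{c}alves, 2005). For the two-step estimator of Francq and Zako\"ian (2015), the fixed-design residual bootstrap is known to be consistent both for the conditional Value-at-Risk (VaR; Beutner et al., 2024) and for the conditional Expected Shortfall (ES; Heinemann and Telg, 2018). Both papers consider the equal-tailed percentile (EP), reversed-tails (RT) and symmetric (SY) intervals, which are equivalent to first order. Their simulations lead to different advice. For the VaR, the EP interval falls short of its nominal level and the RT interval does not. For the ES, no interval is clearly preferable. First-order theory cannot tell whether these findings reflect the chosen designs or a general rule.

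Higher-order results are available for simpler problems. For smooth functions of means, the terms of order $n^{-1/2}$ cancel in two-sided coverage (Hall, 1992). For the quantile of an independent sample, the bootstrap distribution has a random error of order $n^{-1/4}$ with a Brownian limit (Falk and Reiss, 1989). In that setting Falk and Kaufmann (1991) show the advantage of reversing the tails; theirs is the closest earlier result. Gribkova and Helmers (2007) treat trimmed means of independent observations, and Corradi and Iglesias (2008) and Jeong (2017) obtain bootstrap refinements for GARCH parameters. Conditional risk measures differ in three respects. The order statistics are those of residuals, and the estimation error moves each residual past a number of neighbors of order $\sqrt n$. The fixed design does not reproduce the dynamics. Finally, the target is random and depends on the estimation sample (cf.\ Beutner et al., 2021). We know of no coverage expansion in this setting.

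In this paper we obtain such expansions for all three intervals and both risk measures. At risk level $\alpha$ and nominal coverage $1-\gamma$, there is a $c>0$ such that
\begin{align*}
\PP[VaR_{n,\alpha}\in I]&=1-\gamma+\frac{\bar c_I}{\sqrt{n\alpha(1-\alpha)}}+O(n^{-1/2-c}),\\
\PP[ES_{n,\alpha}\in I]&=1-\gamma+O(n^{-1/2-c}).
\end{align*}
The constants $\bar c_I$ are explicit, and $\bar c_{EP}<0<\bar c_{RT}$ whenever $1-\gamma\ge 0.683$. The expansions and the signs also hold state by state. They concern the intervals as they were proposed, without smoothing or sample splitting. We do require a smooth innovation density with finite moments of all orders, which is more than first-order theory needs.

Section \ref{s:model} specifies the model, and Section \ref{s:est} gives the estimators and assumptions. Section \ref{s:boot} contains the expansions, their signs and a calibrated interval. Section \ref{s:mc} relates them to the existing simulation evidence, and Section \ref{s:con} concludes. The proofs are in the Appendix.

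\section{Model}\label{s:model}

The returns follow the GARCH(1,1) model
\begin{equation}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_{t+1}^2=\omega_0+a_0\epsilon_t^2+\beta_0\sigma_t^2,\qquad t\ge1,
\end{equation}
with parameter $\theta_0=(\omega_0,a_0,\beta_0)'$. The $\eta_t$ are independent with cdf $F$ and density $f$. Probabilities are conditional on the presample, so that $\sigma_1>0$ is an arbitrary unknown constant. For a fixed $\alpha\in(0,1)$ put $\xi=F^{-1}(\alpha)$ and $\mu=-\EE[\eta_t\,|\,\eta_t<\xi]$. The risk measures of $\epsilon_{n+1}$ given the past are
\[
VaR_{n,\alpha}=-\xi\,\sigma_{n+1},\qquad ES_{n,\alpha}=\mu\,\sigma_{n+1}.
\]

\section{Estimation}\label{s:est}

Replacing the presample returns by zero gives, for $\theta=(\omega,a,\beta)'$,
\[
\tilde\sigma_t^2(\theta)=\frac{\omega}{1-\beta}+a\sum_{i=0}^{t-2}\beta^i\epsilon_{t-1-i}^2 .
\]
The quasi-maximum-likelihood estimator $\hat\theta$ minimizes
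\begin{equation}\label{e:qml}
\frac1n\sum_{t=1}^n\Big(\frac{\epsilon_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\Big)
\end{equation}
over $\Theta$, and the residuals are $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta)$. With $k=\lceil n\alpha\rceil$, let $\hat\xi$ be the $k$th smallest residual and let $-\hat\mu$ be the average of the $k-1$ smallest. The two-step estimators are
\begin{equation}\label{e:two}
\widehat{VaR}_{n,\alpha}=-\hat\xi\,\tilde\sigma_{n+1}(\hat\theta),\qquad
\widehat{ES}_{n,\alpha}=\hat\mu\,\tilde\sigma_{n+1}(\hat\theta).
\end{equation}
The following conditions are in force throughout.

\begin{assumption}(Parameters)\label{a:1}
$\Theta\subset(0,\infty)^2\times(0,1)$ is a compact box, $\theta_0$ is an interior point, and $a_0+\beta_0<1$.
\end{assumption}

\begin{assumption}(Innovations)\label{a:2}
$\EE[\eta_t^2]=1$, all moments of $\eta_t$ are finite, and $\xi<0$. The density $f$ is bounded, positive and infinitely differentiable, and each derivative of $\log f$ grows at most polynomially.
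\end{assumption}

We write $D_t=\partial\log\tilde\sigma_t(\theta_0)/\partial\theta$ and call $D_{n+1}$ the \emph{state}. Its first coordinate is proportional to $1/\tilde\sigma_{n+1}^2(\theta_0)$. Let $D$ have the stationary law of $D_t$, and set
\[
\Omega=\EE[D],\qquad J=\EE[DD'],\qquad \kappa=\EE[\eta_t^4],\qquad
\lambda=\frac{|\xi|f(\xi)}{\sqrt{\alpha(1-\alpha)}},\qquad \tau=\big(n\alpha(1-\alpha)\big)^{-1/4}.
\]
Under our assumptions, $J$ is nonsingular and the limit of \eqref{e:qml} is uniquely minimized at $\theta_0$ (Francq and Zako\"ian, 2004). We also use the scaling identity exploited by Francq and Zako\"ian (2015): the vector $\vartheta=2(\omega_0,a_0,0)'$ satisfies
\begin{equation}\label{e:scale}
\vartheta'D_t=1,\qquad\text{and hence}\qquad J^{-1}\Omega=\vartheta,\qquad (D_t-\Omega)'J^{-1}\Omega=0 .
\end{equation}

\section{Bootstrap}\label{s:boot}

\subsection{Fixed-Design Residual Bootstrap}

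Let $RM$ stand for either risk measure. The procedure studied by Beutner et al.\ (2024) and Heinemann and Telg (2018) is the following.

\begin{algorithm}\textit{(Fixed-design bootstrap intervals)}\label{alg:1}
\begin{enumerate}
\item Draw $\eta_1^*,\dots,\eta_n^*$ with replacement from the residuals and put $\epsilon_t^*=\tilde\sigma_t(\hat\theta)\eta_t^*$.
\item Obtain $\hat\theta^*$ from \eqref{e:qml} with $\epsilon_t^*$ in the numerator, keeping the functions $\tilde\sigma_t(\cdot)$ unchanged. Compute $\widehat{RM}{}^*$ as in \eqref{e:two} from $\hat\theta^*$ and the residuals $\epsilon_t^*/\tilde\sigma_t(\hat\theta^*)$.
\item Let $G$ and $\bar G$ be the conditional cdfs of $\widehat{RM}{}^*-\widehat{RM}$ and of its absolute value. Form
\begin{align*}
EP&=\big[\widehat{RM}-G^{-1}(1-\gamma/2),\ \widehat{RM}-G^{-1}(\gamma/2)\big],\\
RT&=\big[\widehat{RM}+G^{-1}(\gamma/2),\ \widehat{RM}+G^{-1}(1-\gamma/2)\big],\\
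SY&=\big[\widehat{RM}-\bar G^{-1}(1-\gamma),\ \widehat{RM}+\bar G^{-1}(1-\gamma)\big].
\end{align*}
\end{enumerate}
\end{algorithm}

As usual in higher-order theory, we use the exact bootstrap distribution and disregard simulation error. We fix $\gamma\in(0,1)$ and put $z=\Phi^{-1}(1-\gamma/2)$, where $\Phi$ and $\phi$ are the standard normal cdf and density.

\subsection{Coverage Expansions}\label{s:exp}

Coverage is weighted by a function $W$ of the state. The choice $W=1$ gives the average coverage reported in simulations. Other choices describe the coverage in, say, calm or turbulent periods.

For the ES, the endpoints are quadratic functions of normalized sums up to a negligible remainder (Lemmas \ref{l:exp} and \ref{l:quant}). Skewness, estimation bias and the dependence between estimator and state each affect the tail probabilities at order $n^{-1/2}$. All of them, however, move probability from one side of the interval to the other.

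\begin{theorem}\textit{(Coverage for the ES)}\label{t:es}
There is a $c>0$ such that, for $I\in\{EP,RT,SY\}$ and every bounded Lipschitz function $W$,
\[
\EE\Big[W(D_{n+1})\big(\one\{ES_{n,\alpha}\in I\}-(1-\gamma)\big)\Big]=O(n^{-1/2-c}).
\]
Up to an error of the same order, the probability that $ES_{n,\alpha}$ lies above the SY interval is the average of the corresponding probabilities for EP and RT. The same holds for the probability of lying below.
\end{theorem}

For the VaR there is a further effect. The bootstrap quantiles depend on the spacings of the residuals near $\hat\xi$, which adds noise of relative size $\tau$ to the endpoints. This noise is correlated with the estimation error: the residuals tend to be sparser on the side of $\hat\xi$ that faces the true quantile. The bootstrap distribution is therefore stretched towards the truth. The RT interval keeps this stretch, whereas the EP interval reflects it to the wrong side. Re-estimating $\theta$ blurs the spacings by an amount that depends on $D_t-D_{n+1}$.

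To quantify these effects, let $Z\sim N(0,1)$ and $U\sim N(0,\frac{\kappa-1}{4}J^{-1})$ be independent, and define the Gaussian field
\begin{equation}\label{e:field}
A(d)=Z+\lambda(d-\Omega)'U,\qquad
\varsigma^2(d)=\Var A(d)=1+\lambda^2\,\frac{\kappa-1}{4}(d-\Omega)'J^{-1}(d-\Omega).
\end{equation}
Fix a state $d$. Let $A_1,A_2$ be independent copies of this field, each conditioned to take the value $z\varsigma(d)$ at $d$. Let $D^{(1)},D^{(2)}$ be copies of $D$, independent of each other and of the fields. Put
\begin{align*}
M_1&=\EE\big|A_1(D^{(1)})\big|, & M_2&=\EE\big|A_1(D^{(1)})-A_1(D^{(2)})\big|,\\
M_3&=\EE\big|A_1(D^{(1)})-A_2(D^{(2)})\big|, & M_4&=\EE\big|A_1(D^{(1)})+A_2(D^{(2)})\big|,
\end{align*}
and $\dot M_j=\partial M_j/\partial z$. Given $D^{(1)}$ and $D^{(2)}$, these are means of folded normal variables. Define
\begin{align}
c_{RT}(d)&=\frac{\phi(z)}{\varsigma^2(d)}\Big\{z\Big(M_3-\frac{M_2}{2}\Big)-\frac{\dot M_3-\dot M_2}{2}\Big\},\label{e:crt}\\
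c_{EP}(d)&=c_{RT}(d)-\frac{2z\phi(z)}{\varsigma^2(d)}M_1,\label{e:cep}\\
c_{SY}(d)&=\frac{\phi(z)}{\varsigma^2(d)}\Big\{z\Big(M_1-\frac{M_2}{2}-\frac{M_4-M_3}{2}\Big)-\dot M_1+\frac{\dot M_2}{2}+\frac{\dot M_4-\dot M_3}{4}\Big\}.\label{e:csy}
\end{align}
The next theorem is the main result of the paper.

\begin{theorem}\textit{(Coverage for the VaR)}\label{t:var}
There is a $c>0$ such that, for $I\in\{EP,RT,SY\}$ and every bounded Lipschitz function $W$,
\begin{equation}\label{e:main}
\EE\Big[W(D_{n+1})\big(\one\{VaR_{n,\alpha}\in I\}-(1-\gamma)\big)\Big]
=\frac{\EE[W(D)\,c_I(D)]}{\sqrt{n\alpha(1-\alpha)}}+O(n^{-1/2-c}).
\end{equation}
In every state $d$ we have $c_{EP}(d)<c_{RT}(d)$. If $z\ge1$, then
\begin{equation}\label{e:sign}
c_{EP}(d)<0<c_{RT}(d).
\end{equation}
\end{theorem}

The constants of the Introduction are $\bar c_I=\EE[c_I(D)]$. By \eqref{e:sign}, the coverage errors of the EP and RT intervals are of exact order $n^{-1/2}$. For all large $n$, the first interval covers less often than claimed and the second more often.

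\subsection{Calibrated Confidence Intervals for VaR}

The coefficients can be estimated, so the leading error can be removed without a second layer of resampling.

\begin{algorithm}\textit{(Calibrated intervals)}\label{alg:2}
\begin{enumerate}
\item Estimate $f(\xi)$ by the fraction of residuals within $n^{-1/4}$ of $\hat\xi$, divided by $2n^{-1/4}$. Put $\hat D_t=\partial\log\tilde\sigma_t(\hat\theta)/\partial\theta$, and estimate $\lambda$, $\kappa$, $\Omega$ and $J$ by their sample counterparts.
\item Compute $\hat c_I$ from \eqref{e:crt}--\eqref{e:csy} with these estimates, with $d=\hat D_{n+1}$, and with the empirical law of $\hat D_1,\dots,\hat D_n$ as the law of $D$.
\item Run Algorithm \ref{alg:1} at nominal level $2\Phi(\hat z)-1$, where $\hat z=\max\{0,\,z-\tau^2\hat c_I/(2\phi(z))\}$.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{c:cal}
For the intervals of Algorithm \ref{alg:2}, the left-hand side of \eqref{e:main} is $O(n^{-1/2-c})$ for some $c>0$.
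\end{corollary}

\section{Relation to the Monte Carlo Evidence}\label{s:mc}

We report no new simulations. The Gaussian designs in Table 2 of Heinemann and Telg (2018) satisfy our conditions on $\theta_0$ and $F$. For $n\ge1{,}000$ the coverage rates of the EP and RT intervals for the ES differ there by at most $0.4$ percentage points, and the difference takes both signs. In each of the sixteen reported below and above rates, the SY value lies between the EP and RT values. Both observations agree with Theorem \ref{t:es}. The shortfall of the EP interval for the VaR found by Beutner et al.\ (2024) agrees with \eqref{e:sign}.

The size of the VaR effect is easiest to see in the limit $\lambda\to0$, which for Gaussian innovations occurs as $\alpha\to0$. Then $(M_1,M_2,M_3,M_4)\to(z,0,0,2z)$, together with the derivatives in $z$, so that
\[
c_{EP}\to-2z^2\phi(z),\qquad c_{SY}\to-\phi(z)/2,\qquad c_{RT}\to0 .
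\]
At the $90\%$ level these limits are $-0.558$, $-0.052$ and $0$. For an effective sample size $n\alpha(1-\alpha)=100$, the first corresponds to a loss of $5.6$ percentage points.

\section{Conclusion}\label{s:con}

The different behavior of bootstrap intervals for the conditional VaR and ES is a second-order property of the method. For the VaR, the EP interval under-covers and the RT interval over-covers, by explicit amounts that can be estimated and removed. For the ES, two-sided coverage does not separate the three intervals at this order.

The proofs use the GARCH(1,1) structure only through identification, \eqref{e:scale} and Lemma \ref{l:vol}. They do not cover innovations with few moments, such as the Student-$t$ benchmark of Heinemann and Telg (2018), or risk levels that shrink with $n$. These cases remain open.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

An event is \emph{negligible} if its probability, bootstrap draws included, is $O(n^{-K})$ for every $K$. Such events are discarded without comment. By Markov's inequality this is also legitimate under conditional expectations. Following Erd\H{o}s et al.\ (2013), we write $X\prec r$ or $X=\Op(r)$ if $\{|X|>n^\delta r\}$ is negligible for every $\delta>0$. Bounds are uniform in $t$. Unless a range is given, they are also uniform in real arguments ranging over balls of radius $n^\delta$; the resulting factors $n^{C\delta}$ are harmless because $\delta$ is arbitrary. We set
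\[
m=\lceil(\log n)^2\rceil,\qquad w=n^{c_1},\qquad h=n^{-c_2},
\]
where $c_1>0$ is small and $c_2>0$ is much smaller. Exponents denoted by $C$ do not depend on $c_1$ or $c_2$. Recall that $\tau^2$ is of order $n^{-1/2}$.

By \emph{concentration} we mean the following consequence of the inequalities of Bernstein and of Freedman (1975). Take at most $n$ martingale differences, or centered $m$-dependent variables, that are each $\Op(r)$ and whose (conditional) variances sum to $\Op(v)$. Then their sum is $\Op(r+\sqrt v)$. The bound is made uniform in a finite-dimensional parameter by a union bound over a grid of polynomial size. Between grid points we use Lipschitz continuity or, for indicators, monotonicity in the threshold.

Let $\ell_t(\theta)=\log(\tilde\sigma_t(\theta)/\sigma_t)$, so that $\hat\eta_t=\eta_te^{-\ell_t(\hat\theta)}$. Let $H_t$ be the Hessian of $\ell_t$ at $\theta_0$, and put $e_t=\eta_te^{-\ell_t(\theta_0)}$.

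\begin{lemma}\label{l:vol}
\begin{enumerate}[(i)]
\item The suprema over $\Theta$ of $|\ell_t|$, of $e^{-\ell_t}$ and of every derivative of $\ell_t$ have moments of all orders, bounded in $t$. Moreover $|\ell_t(\theta_0)|\le C\beta_0^t$.
\item For $t>m$ and every $K$, these functions are within $\Op(n^{-K})$ of their stationary versions, and of versions that depend only on $\eta_{t-m},\dots,\eta_{t-1}$. We use the latter versions whenever convenient.
\item If each $\eta_s$ is multiplied by $e^{\delta_s}$ with $|\delta_s|\le n^{-1/4}$, then these versions of $\ell_t$ and its derivatives are Lipschitz in $(\delta_{t-m},\dots,\delta_{t-1})$ with constant $\Op(1)$. The same holds for $\ell_t$ itself when $t\le m$.
\item Uniformly in $d\in\R^3$ and $r>0$, we have $n^{-1}\#\{t\le n:|D_t-d|\le r\}\prec r+n^{-1}$. The Wasserstein distance between the empirical law of the $D_t$ and the law of $D$ is $\Op(n^{-c})$ for some $c>0$.
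\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\tilde\sigma_t^2=\sum_{i\ge0}\beta^i(\omega+a\epsilon_{t-1-i}^2)$, with zero presample returns. The share $s_i$ of the $i$th term is at most $\min\{1,C\bar\beta^i(1+\epsilon_{t-1-i}^2)\}$ for some $\bar\beta<1$. As $\EE[\epsilon_t^2]$ is bounded, the $L^p$ norm of $\sup_\Theta s_i$ is $O(\bar\beta^{i/p})$. The derivatives of $\ell_t$ are polynomials in the ratios $\partial^j\tilde\sigma_t^2/\tilde\sigma_t^2\le C\sum_i(1+i)^js_i$, so they have bounded moments. So has $\sup_\Theta|\ell_t|$, because $\sigma_t^2$ and $\sup_\Theta\tilde\sigma_t^2$ have bounded means and the volatilities are bounded below. For $t>l$, comparing both volatilities with $\sigma_{t-l}$ gives
\[
\sup_\Theta e^{-2\ell_t}\le C_l\,\prod_{i=1}^l(1+\eta_{t-i}^2)\Big/\sum_{i=1}^l\eta_{t-i}^2 .
\]
Since $f$ is bounded, the right-hand side has any prescribed moment once $l$ is large. For $t\le l$ the variable $\sigma_t^2$ has all moments. Finally, $\sigma_t^2-\tilde\sigma_t^2(\theta_0)=O(\beta_0^t)$.

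(ii) Restart the process at time $t-m$ from zero past returns, with the same innovations. The difference of the squared volatilities contracts in $L^1$ by the factor $a_0+\beta_0$ at each step. Hence $\sigma_t^2$, $\tilde\sigma_t^2$ and the derivatives of $\tilde\sigma_t^2$ change by $O(e^{-cm})$ in $L^1$, uniformly on $\Theta$. The claim follows from (i) and Markov's inequality. The stationary process is treated in the same way.

(iii) The variables $\sigma_t^2$, $\tilde\sigma_t^2$ and all derivatives of $\tilde\sigma_t^2$ are polynomials in the $\eta_s^2$ with nonnegative coefficients and degree at most one in each variable. So each changes by a factor between $\exp(\pm2\sum_s|\delta_s|)$.

(iv) In view of the first coordinate of $D$, consider the stationary event $|\sigma_t^{-2}-x|\le r$. If $x\le2r$, its probability is $O(r)$ by Markov's inequality. Otherwise it confines $\sigma_t^2$ to an interval of length $Cr/x^2$ above $1/(2x)$. In polar coordinates for $(\eta_{t-1},\eta_{t-2})$, the derivative of $\sigma_t^2$ with respect to the squared radius is at least $a_0\beta_0\sigma_{t-2}^2$. Given $\sigma_{t-2}$, the probability is therefore at most $Cr/(x^2\sigma_{t-2}^2)$. Outside an event of probability $O(r)$ both innovations are bounded by $r^{-\delta/8}$, which forces $\sigma_{t-2}^2\ge y_0=cr^{\delta/2}/x$. Since $\EE[\sigma_{t-2}^{-2}\one\{\sigma_{t-2}^2\ge y_0\}]\le C/y_0^2$, the probability is $O(r^{1-\delta})$ for every $\delta>0$. The first claim follows from (ii) and concentration. For the second, apply concentration to the cell counts of a grid with mesh a small negative power of $n$.
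\end{proof}

Let $V$ be the vector of the sums $n^{-1/2}\sum_tp(D_t,H_t)\,g(e_t)$, centered at their stationary means. Here $p$ runs over the monomials of degree at most four in the entries of $D_t$ and $H_t$, and $g(e)$ over $e^j$ and $e^j\one\{e<\xi\}$ with $0\le j\le4$. In particular
\[
V_1=n^{-1/2}\sum_tD_t(e_t^2-1),\qquad Z_n=\tau^2\sum_t\big(\one\{e_t<\xi\}-\alpha\big)
\]
are linear in $V$. Let $P_t$ extend $D_t$ to a basis, under the stationary law, of the linear span of the entries of $D_t$, $D_tD_t'$ and $H_t$. Let $V^*$ consist of the three blocks $n^{-1/2}\sum_tP_t\{g(\eta_t^*)-\EE^*g(\eta_t^*)\}$ with $g(e)=e^2$, $(\hat\xi-e)^+$ and $\one\{e<\hat\xi\}$, respectively. Denote by $V_1^*$ the part of the first block with weights $D_t$.

The symbols $\Lin$, $\Even$ and $\Odd$ denote polynomials of bounded degree that are respectively linear, even and odd under a simultaneous change of sign of all displayed arguments. They may change from line to line. Their coefficients are polynomials in $S=(D_{n+1},H_{n+1})$ and in $1/\varsigma$, defined below, with bounded nonrandom coefficients. A subscript $t$ allows dependence on $D_t$ and $H_t$ as well.

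Put $u=\sqrt n(\hat\theta-\theta_0)$, $u^*=\sqrt n(\hat\theta^*-\hat\theta)$ and
\[
R=\lambda\sqrt n\,(1-RM/\widehat{RM}),\qquad R^*=\lambda\sqrt n\,(\widehat{RM}{}^*/\widehat{RM}-1).
\]
Let $q_{RT}$, $q_{EP}$ and $q_{SY}$ be quantile functions of the conditional laws of $R^*$, of $-R^*$ and of their equal mixture. With the appropriate versions of these quantiles, whose choice plays no role below,
\begin{equation}\label{e:T}
RM\in I\iff T^-\le0\le T^+,\qquad T^\pm=R+q_I(\Phi(\pm z)).
\end{equation}
Near the quantile we use the decreasing coordinate $x(r)=n\tau^2(\alpha-F(r))$. The $X_t=x(\eta_t)$ are uniformly distributed, and the derivative of $x(r)$ with respect to $\log|r|$ at $\xi$ is $\lambda\sqrt n$. Set $\hat X_t=x(\hat\eta_t)$, $\hat x=x(\hat\xi)$ and
\[
N(x)=\tau^2\big(k-\tfrac12-\#\{t:\hat X_t>x\}\big),\qquad B(x)=N(\hat x+x)-x .
\]
Thus $N$ jumps from $-\tau^2/2$ to $\tau^2/2$ at $\hat x$.

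\begin{lemma}\label{l:exp}
\begin{enumerate}[(i)]
\item We have
\begin{align*}
u&=\tfrac12J^{-1}V_1+n^{-1/2}\Even(V)+\Op(n^{-1}),\\
u^*&=\tfrac12J^{-1}V_1^*+n^{-1/2}\Even(V^*,V)+\Op(n^{-1}).
\end{align*}
The first line involves no coordinate of $V$ that contains an indicator. The second involves only the first block of $V^*$.
\item We have $\hat x=Z_n-\lambda\Omega'u+\Op(\tau)$, $B(x)\prec\tau$ and
\begin{equation}\label{e:mod}
|B(x)-B(x')|\prec\tau|x-x'|^{1/2}+\tau^2 .
\end{equation}
For $j\le4$, the moments $\EE^*[\eta_t^{*j}]$ and $\EE^*[\eta_t^{*j}\one\{\eta_t^*<r\}]$ equal their population values at $r=\xi$ plus $n^{-1/2}\Lin(x(r),V)+\Op(\tau^3)$.
\item For the ES,
\begin{align*}
R&=\Lin(V)+n^{-1/2}\Even(V)+\Op(\tau^3),\\
R^*&=\Lin(V^*)+n^{-1/2}\Even(V^*,V)+\Op(\tau^3).
\end{align*}
The term $\Lin(V^*)$ does not involve the third block. For a fixed state, the two linear terms have the same limiting variance, which is bounded away from zero.
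\end{enumerate}
\end{lemma}

We write $\varsigma^2$ for this variance in the case of the ES, and $\varsigma=\varsigma(D_{n+1})$ in the case of the VaR. In both cases $p$ denotes the $N(0,\varsigma^2)$ density.

\begin{proof}
(i) Up to terms free of $\theta$, the two criteria are the averages of $\frac12\eta_t^2e^{-2\ell_t(\theta)}+\ell_t(\theta)$ and of $\frac12\eta_t^{*2}e^{2\ell_t(\hat\theta)-2\ell_t(\theta)}+\ell_t(\theta)$. By Lemma \ref{l:vol} and concentration, the first is within $\Op(n^{-1/2})$ of its limit in $C^4(\Theta)$. The limit has a unique minimum with Hessian $2J$, so $u\prec1$. The same argument then applies to the second criterion and gives $u^*\prec1$.

The first-order condition in the direction $(\hat\omega,\hat a,0)$ gives $\EE^*[\eta_t^{*2}]=1$. Hence the gradients of the criteria at $\theta_0$ and $\hat\theta$ are $-n^{-1/2}V_1$ and $-n^{-1/2}V_1^*+n^{-1}\Lin(V^*)u+\Op(n^{-3/2})$. The Hessians are $2J+n^{-1/2}\Lin(V)+\Op(n^{-1})$ and $2J+n^{-1/2}\Lin(V^*,V)+\Op(n^{-1})$. The third derivatives are constant up to $\Op(n^{-1/2})$. A second-order Taylor expansion of the first-order conditions proves (i).

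(ii) For fixed $\theta$ and $r$, the conditional mean of $\one\{\eta_te^{-\ell_t(\theta)}<r\}$ given the past is $F(re^{\ell_t(\theta)})$. The difference of two such indicators has conditional variance at most the absolute difference of their means. Concentration, uniformly in $(\theta,r)$, and a Taylor expansion of $F$ give $N(x)=x+\lambda\Omega'u-Z_n+\Op(\tau)$ and \eqref{e:mod}. The indices $t\le m$ contribute $\Op(\tau^2)$. The same argument, with the weights $(\eta_te^{-\ell_t(\theta)})^j$, gives the moments.

(iii) The estimator $\hat\mu$ is the minimum over $r$ of the convex function
\[
-r+\frac1{k-1}\sum_te^{-\ell_t(\hat\theta)}(r_t-\eta_t)^+,\qquad r_t=re^{\ell_t(\hat\theta)} .
\]
Put $r=\xi+n^{-1/2}x$. For $t\le m$ the summand is $(\xi-e_t)^++\Op(n^{-1/2})$. For $t>m$ use
\[
(r_t-\eta_t)^+=(\xi-\eta_t)^++(r_t-\xi)\one\{\eta_t<\xi\}+\int_\xi^{r_t}\big(\one\{\eta_t<y\}-\one\{\eta_t<\xi\}\big)dy .
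\]
For fixed parameter values the integral has conditional mean $\frac12f(\xi)(r_t-\xi)^2+\Op(n^{-3/2})$ and conditional variance $\Op(n^{-3/2})$. By concentration and (i), the convex function equals
\[
\mu+n^{-1/2}\Lin(V)+n^{-1}\Big\{\frac{f(\xi)}{2\alpha}x^2+x\Lin(V)+\Even(V)\Big\}+\Op(n^{-5/4}).
\]
Minimizing over $x$ and expanding $\ell_{n+1}(\hat\theta)$ gives the formula for $R$. For $R^*$, repeat the argument around $(\hat\xi,\hat\theta)$. By (ii), the bootstrap mean of the integral is $\frac12f(\xi)(r_t-\hat\xi)^2+\Op(n^{-5/4})$, which suffices.

The linear term of $R/\lambda$ is the normalized centered sum of $(\xi-e_t)^+/(\alpha\mu)$ plus $\frac12(D_{n+1}-\Omega)'J^{-1}V_1$, and likewise for $R^*$. By \eqref{e:scale} the two parts are asymptotically uncorrelated, which proves the last claim.
\end{proof}

Let $\tilde V$ be $V^*$ plus independent centered Gaussian noise, with standard deviation $n^{-1}$ in the first two blocks and $n^{-1/3}$ in the third. Lemma \ref{l:exp} remains true with $\tilde V$ in place of $V^*$. We write $\phi_\Sigma$ for the relevant limiting normal density, which is nondegenerate by the choice of $P_t$.

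\begin{lemma}\label{l:llt}
\begin{enumerate}[(i)]
\item The conditional density of $\tilde V$ is $\phi_\Sigma(v)\{1+n^{-1/2}\Odd(v,V)\}+\Op(n^{-2/3})$.
\item Keep only the first block of $\tilde V$. Let $r_t$ be thresholds that depend on the data and on a free vector $s$, with $x(r_t)=\Lin_t(s,V)+\Op(\tau)$. Put $K^*=\sum_t\one\{\eta_t^*<r_t\}$. The conditional joint density of $(K^*,\tilde V)$ at $(j,v)$, for integer $j$, is
\[
\tau^2\big[\phi_\Sigma(\zeta,v)\{1+n^{-1/2}\Odd(\zeta,v,s,V)\}+\Op(n^{-2/3})\big],\qquad \zeta=\tau^2(j-\EE^*K^*).
\]
\end{enumerate}
In both cases the polynomial is a combination of Hermite polynomials of $\phi_\Sigma$ of degree three, and of such polynomials of degree two multiplied by linear functions of $(s,V)$.
\end{lemma}

\begin{proof}
We first show that for some $c>0$, and all $|b_1|,|b_2|\le n^2$, $|b_3|\le\pi$ and $|r-\xi|\le n^{-1/4}$,
\begin{equation}\label{e:cf}
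\big|\EE^*\exp\big(i\{b_1\eta_t^{*2}+b_2(\hat\xi-\eta_t^*)^++b_3\one\{\eta_t^*<r\}\}\big)\big|\le1-c\min(1,|b|^2).
\end{equation}
For small $|b|$ this follows from Taylor's formula, since the covariance matrix has a nonsingular limit and the third moments are bounded.

Now let $|b|$ be bounded away from zero. For all but $o(n)$ indices, the events $\hat\eta_t<r$, $\hat\eta_t<\hat\xi$ and $\eta_t<\xi$ coincide. Replace the first two by the third and apply concentration, uniformly in $b$ and in the values of $(\hat\theta,\hat\xi)$. Up to $o(1)$, the expectation in \eqref{e:cf} is then an average of integrals
\[
\int\exp\big(i\{b_1'y^2+b_2'(\xi-y)^++b_3'\one\{y<\xi\}\}\big)f(y)\,dy,
\]
with $b_1'=b_1(1+o(1))$, $b_2'=b_2(1+o(1))$ and $b_3'=b_3+o(1)b_2$. Such an integral has modulus less than one unless $b_1'=b_2'=0$ and $b_3'\in2\pi\mathbb Z$. As $|b_1'|+|b_2'|\to\infty$, its part over $y<\xi$ tends to zero by van der Corput's lemma. Compactness gives \eqref{e:cf}.

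The matrix $n^{-1}\sum P_tP_t'$ has a nonsingular limit and $n^{-1}\sum|P_t|^4$ is bounded. So, for every unit vector, a fixed positive fraction of the $P_t$ has a component bounded away from zero in that direction. By \eqref{e:cf}, the characteristic function of the normalized sums at frequency $\varpi$ is at most $\exp(-c\min(n,|\varpi|^2))$. This holds over the fundamental period of the lattice coordinate, at all frequencies that the Gaussian noise does not make negligible. For $|\varpi|\le n^\delta$, we expand its logarithm up to third cumulants, with error $\Op(n^{-1})$. By Lemma \ref{l:exp}(ii), the covariance matrix including the noise is $\Sigma+n^{-1/2}\Lin(s,V)+\Op(n^{-2/3})$. The third cumulants are constants times $n^{-1/2}$, up to $\Op(n^{-1})$. Fourier inversion completes the proof.
\end{proof}

Given the data, let $\EE_y$ denote expectation over the field \eqref{e:field} conditioned on $A(D_{n+1})=y$. Let $\pi_A$ be the equal mixture of the normal laws with means $A(D_1),\dots,A(D_n)$ and variance $\tau^4$, and put $\nu_y=\EE_y\pi_A$. Define
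\[
B_{RT}(x)=B(x),\qquad B_{EP}(x)=-B(-x),\qquad B_{SY}=\tfrac12(B_{RT}+B_{EP}),\qquad b_I(y)=\int B_I\,d\nu_y .
\]
Put $Q_I(y)=\EE_y[Z(\int B_I\,d\pi_A)^2]$ for $I=RT,EP$, and $Q_{SY}=\frac12(Q_{RT}+Q_{EP})$. For the VaR set
\[
\Xi_I(y)=-b_I(y)+b_I(y)b_I'(y)+\frac12Q_I(y)-\frac{y}{2\varsigma^2}b_I(y)^2,
\]
and for the ES set $\Xi_I=0$.

\begin{lemma}\label{l:quant}
\begin{enumerate}[(i)]
\item Uniformly for bounded $y/\varsigma$,
\[
q_I(\Phi(y/\varsigma))=y+\Xi_I(y)+n^{-1/2}\Even(y,V)+\Op(\tau^{5/2}).
\]
For the ES, $q_{SY}=\frac12(q_{RT}+q_{EP})+\Op(\tau^{5/2})$ at these arguments.
\item Displace each $\hat X_t$ and each $D_t$ by $\Op(\tau^2w^C)$. Then $\Xi_I(\pm z\varsigma)$ changes by
\[
\Op\Big(|\Delta\hat x|+\tau^2\sum_t|\Delta\hat X_t|+\tau^3w^C\Big),
\]
where $\Delta$ denotes the displacement and the sum is over points within $n^\delta$ of $\hat x$. Moving $\Op(1)$ points arbitrarily changes $\hat x$ and $\Xi_I$ by $\Op(\tau^2)$.
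\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the regularity of $b_I$. Put $s_t=|D_t-D_{n+1}|+\tau^2$. The difference $A(D_t)-A(D_{n+1})$ is independent of $Z$, so conditioning on $A(D_{n+1})$ reduces its variance at most by the factor $\varsigma^2$. Thus $\nu_y$ is an equal mixture of normal laws whose means are linear in $y$ and whose standard deviations are of order $s_t$, up to factors $\Op(1)$. Lemma \ref{l:vol}(iv) gives $n^{-1}\sum_ts_t^{-1}\prec1$. Hence
\begin{equation}\label{e:nu}
\text{the density of $\nu_y$ and the total variation of $\partial\nu_y/\partial y$ are $\Op(1)$.}
\end{equation}
By \eqref{e:mod}, the $j$th derivative of the $t$th component of $b_I$ is $\Op(\tau s_t^{1/2-j})$ for $j=1,2$. This holds for derivatives in the mean and in the standard deviation. Interpolating between $j=1$ and $j=2$, and averaging over $t$, yields
\begin{equation}\label{e:breg}
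|b_I|+|b_I'|\prec\tau,\qquad |b_I'(y)-b_I'(y')|\prec\tau|y-y'|^{1/2}.
\end{equation}
Also $Q_I\prec\tau^2$ and $|Q_I(y)-Q_I(y')|\prec\tau^2|y-y'|^{1/2}+\tau^3$.

(i) Consider the VaR. We have $R^*\le y$ if and only if $\sum_t\one\{\eta_t^*<r_t\}\le k-1$, where
\[
r_t=\hat\xi\Big(1+\frac{y}{\lambda\sqrt n}\Big)\exp\big\{(\ell_t-\ell_{n+1})(\hat\theta^*)-(\ell_t-\ell_{n+1})(\hat\theta)\big\}.
\]
Write $U=\frac12J^{-1}v_1$ and $a_t=y+\lambda(D_t-D_{n+1})'U$. By Lemma \ref{l:exp},
\[
x(r_t)=\hat x+a_t+n^{-1/2}\Even_t(y,v,V)+\Op(\tau^3)\qquad\text{at }v=\tilde V .
\]
By monotonicity, the event $R^*\le y$ lies between the two events obtained by replacing the remainder with $\pm n^{-2/3}$. For either of these, condition on $\tilde V=v$. The thresholds are then fixed, and Lemma \ref{l:llt}(ii) applies with $s=(y,v)$. The region $|(\zeta,v)|>n^\delta$ is negligible by concentration. By the midpoint rule, summing over $j\le k-1$ gives the probability as
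\begin{equation}\label{e:int}
\iint_{\zeta\le\Lambda}\phi_\Sigma(\zeta,v)\{1+n^{-1/2}\Odd(\zeta,v,y,V)\}\,d\zeta\,dv+\Op(n^{-2/3}),
\end{equation}
where
\begin{align*}
\Lambda=\frac1n\sum_tN(x(r_t))={}&y-\lambda(D_{n+1}-\Omega)'U+\frac1n\sum_tB(x(r_t)-\hat x)\\
&+n^{-1/2}\Even(y,v,V)+\Op(n^{-2/3}).
\end{align*}

Next we replace $x(r_t)-\hat x$ by $a_t$ inside $B$. By \eqref{e:mod}, each summand changes by $\Op(\tau^2)$. So, up to $\Op(\tau^3)$, the effect on \eqref{e:int} is the integral of this change against a fixed smooth Gaussian weight in $v$. The indices with $s_t\le\tau^{3/2}$ contribute $\Op(\tau^{7/2})$. For any other index, the perturbation of $a_t$ is undone by a change of the variable $v$ along the gradient of $a_t$. This change is within $\Op(\tau^2/s_t)$ of the identity in $C^1$, so the index contributes $\Op(\tau^3/s_t)$. The average is $\Op(\tau^3)$. The same argument lets us add to $a_t$ a normal variable of variance $\tau^4$ and average over it.

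Under $\phi_\Sigma$ the covariance of $\zeta$ and $U$ is proportional to $J^{-1}\Omega$. By \eqref{e:scale}, $\zeta$ is therefore independent of all $(D_t-\Omega)'U$, and we may identify it with $Z$ in \eqref{e:field}. Note that $a_t=A(D_t)$ on the hyperplane $A(D_{n+1})=y$. The odd polynomial in \eqref{e:int} has mean zero by the last sentence of Lemma \ref{l:llt}. Its integral over $\{A(D_{n+1})\le y\}$ is thus of the form $p(y)\Even(y,V)$. A second-order Taylor expansion in the upper limit $\Lambda$ now gives
\begin{equation}\label{e:cdf}
\PP^*[R^*\le y]=\Phi(y/\varsigma)+p(y)\Big\{b_{RT}(y)-\frac12Q_{RT}(y)+n^{-1/2}\Even(y,V)\Big\}+\Op(n^{-2/3}).
\end{equation}
For the ES, \eqref{e:cdf} holds with $b_{RT}=Q_{RT}=0$, directly by Lemmas \ref{l:exp}(iii) and \ref{l:llt}(i). Reflection and averaging give the same formula for EP and SY.

Applying $\varsigma\Phi^{-1}$ to the right-hand side gives $y+b_I-\frac12Q_I+yb_I^2/(2\varsigma^2)+n^{-1/2}\Even+\Op(n^{-2/3})$. Since the cdf is monotone, inversion with the help of \eqref{e:breg} proves (i).

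(ii) The $L^1$ norm of the change in $B$ on $[-n^\delta,n^\delta]$ is $\Op(|\Delta\hat x|+\tau^2\sum|\Delta\hat X_t|)$. By \eqref{e:nu}, this bounds the change in $b_I$. The supremum norm of the change in $B$ is $\Op(\tau^2w^C)$, so the quadratic terms change by $\Op(\tau^3w^C)$. Moving the $D_t$ changes the means and standard deviations in $\nu_y$ by $\Op(\tau^2w^C)$. By the derivative bounds above, and since $n^{-1}\sum s_t^{-3/2}\prec\tau^{-1}$, this changes $b_I$ by $\Op(\tau^3w^C)$ and $b_I'$ by $\Op(\tau^2w^C)$. By \eqref{e:mod}, it changes $Q_I$ by $\Op(\tau^3w^C)$. The last claim also follows from \eqref{e:mod}, because each point has mass $\tau^2$.
\end{proof}

The next lemma expresses the cancellation of skewness and bias. It also accounts for the dependence between the estimator and the state.

\begin{lemma}\label{l:par}
Let $\psi(v,S)$ be smooth in $v$, with $j$th derivatives $\Op(h^{-j-C}(1+|v|)^C)$ for every $j$. Let $V_\infty$ have the Gaussian limit law of $V$ and be independent of $S$. Let $\mathcal I$ be a set of at most $3m$ time points that contains the last $m$. Then
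\[
\EE[\psi(V,S)\,|\,\eta_t,t\in\mathcal I]-\EE[\psi(V_\infty,S)\,|\,S]\prec h^{-C}n^{-1/2}.
\]
If $\psi$ is even in $v$, the bound improves to $h^{-C}n^{-1}$.
\end{lemma}

\begin{proof}
Use the finite-memory versions of Lemma \ref{l:vol}(ii) and truncate the summands of $V$ at $n^\delta$. Conditionally, $S$ is fixed and the summands are $m$-dependent. Only $O(m^2)$ of them are affected by the conditioning or by the start of the sample. So $V$ has mean $\Op(n^{-1/2})$, and its covariance matrix is within $\Op(n^{-1})$ of that of $V_\infty$.

For $n$ variables bounded by $L$ whose dependency graph has maximal degree $d$, the $j$th cumulant of the sum is at most $2^{j-1}j^{j-2}n(d+1)^{j-1}L^j$ in absolute value (F\'eray et al., 2016, Chapter 9). For $|\varpi|\le h^{-2}$ the cumulant series therefore converges. The conditional characteristic function of $V$ equals that of $V_\infty$, multiplied by one plus an odd cubic polynomial with coefficients $\Op(n^{-1/2})$, up to $\Op(h^{-C}n^{-1})$. Cut $\psi$ off smoothly and symmetrically at $|v|=1/h$. Its Fourier transform then has $L^1$ norm $\Op(h^{-C})$, and its mass outside $|\varpi|\le h^{-2}$ is smaller than any power of $n$. Parseval's identity proves both claims, since the odd polynomial integrates to zero against an even function.
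\end{proof}

It remains to pass from indicators to smooth functions. We do not verify a Cram\'er condition for the statistics $T^\pm$. Instead we rescale the innovations, which moves their law smoothly and almost translates $T^\pm$. Regularity arguments based on such transformations are developed in Davydov et al.\ (1998).

Let $\mathcal K$ be a smooth even kernel on $[-1,1]$ with integral one, whose moments of orders $1,\dots,\lceil1/c_2\rceil$ vanish. Put $\chi(x)=\int_{-\infty}^{x/h}\mathcal K$.

\begin{lemma}\label{l:smooth}
For either risk measure and $T=T^\pm$, there is a $c>0$ such that
\[
\EE[W(D_{n+1})\one\{T\ge0\}]=\EE[W(D_{n+1})\chi(T)]+O(n^{-1/2-c}).
\]
The same holds with $T>0$.
\end{lemma}

\begin{proof}
A superscript $x$ indicates that every $\eta_t$ has been multiplied by $e^{x/(\lambda\sqrt n)}$, while $\theta_0$, $\sigma_1$, $\xi$ and $\mu$ are kept fixed. The first derivative in $x$ of the log-density of the rescaled sample is $n^{-1/2}$ times a sum of independent centered variables. The $j$th derivative is $n^{-j/2}$ times a sum of independent variables. By Assumption \ref{a:2} all of them have bounded moments. Hence $g(x)=\EE[W(D_{n+1}^x)\one\{T^x\ge0\}]$ has bounded derivatives of every order, and
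\begin{equation}\label{e:g0}
g(0)=\int g(x)h^{-1}\mathcal K(x/h)\,dx+O(n^{-1}).
\end{equation}
If $g$ is instead the probability of an event, H\"older's inequality gives $|g'|\le C_jg^{1-1/j}$, so that $g(x)^{1/j}\le g(0)^{1/j}+C_j|x|$ for every $j$. Negligible events therefore stay negligible for $|x|\le h$, and the preceding lemmas apply to the rescaled sample.

Let $|x|\le h$. By Lemma \ref{l:vol}(iii), $D_t$ and $H_t$ change by $\Op(h\tau^2)$. Concentration gives $V^x-V\prec h$ and $V_1^x-V_1=2x\Omega/\lambda+\Op(h\tau^2)$. Lemma \ref{l:exp}(i) and \eqref{e:scale} then give $u^x-u=x\vartheta/\lambda+\Op(h\tau^2)$. Since $\vartheta'D_t=1$,
\[
\ell_t^x(\hat\theta^x)-\ell_t(\hat\theta)=\frac{x}{\lambda\sqrt n}+\Op(h/n),\qquad m<t\le n+1 .
\]
Thus the fitted volatility absorbs the rescaling, and the residuals with $t>m$ change only by factors $1+\Op(h/n)$. The first $m$ residuals change $\hat\mu$ by $\Op(n^{-3/2})$. They affect $\hat x$ and $\Xi_I$ only on the event $E=\{\min_{t\le m}|e_t-\xi|\le\tau\}$, which has probability $O(m\tau)$. Lemma \ref{l:quant} yields
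\[
T^x=T+x+\Op(h\tau^2+\tau^2\one_E).
\]
The indicators of $T^x\ge0$ and $T+x\ge0$ can differ only if $|T+x|$ is at most this remainder. Moreover, $T=\Lin(V)\pm z\varsigma+\Op(\tau)$, so Lemma \ref{l:par} gives $\PP[|T|\le2h]\prec h$. By Fubini's theorem, replacing $T^x$ by $T+x$ and $D^x_{n+1}$ by $D_{n+1}$ in \eqref{e:g0} costs $\Op(h\tau^2+\tau^3/h)$. What remains is $\EE[W(D_{n+1})\chi(T)]$.
\end{proof}

\subsection{Proofs of the Main Results}

Write $y=z\varsigma$, $W=W(D_{n+1})$ and $g(r)=\chi(r+y)-\chi(r-y)$. Both $g$ and $\chi'$ are even. By \eqref{e:T} and Lemma \ref{l:smooth}, it suffices to evaluate $\EE[W\{\chi(T^+)-\chi(T^-)\}]$.

Let $R_0=\Lin(V)$ be the linear part of $R$. For the VaR it is $Z_n+\frac12\lambda(D_{n+1}-\Omega)'J^{-1}V_1$, and $R=R_0+\Op(\tau)$. With $V_\infty$ in place of $V$, the variable $R_0$ has density $p$ given $S$. Lemma \ref{l:par} and the vanishing moments of $\mathcal K$ give
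\begin{equation}\label{e:zero}
\EE[Wg(R_0)]=(1-\gamma)\EE[W]+\Op(h^{-C}n^{-1}).
\end{equation}
For any even polynomial, the function $\chi'(R_0+y)\Even(y,V)-\chi'(R_0-y)\Even(-y,V)$ is odd in $V$. Hence Lemma \ref{l:par} also gives
\begin{equation}\label{e:odd}
n^{-1/2}\,\EE\big[W\{\chi'(R_0+y)\Even(y,V)-\chi'(R_0-y)\Even(-y,V)\}\big]\prec h^{-C}n^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:es}]
By Lemmas \ref{l:exp}(iii) and \ref{l:quant}(i),
\[
T^\pm=R_0\pm y+n^{-1/2}\Even(\pm y,V)+\Op(\tau^{5/2}).
\]
Expand $\chi$ to first order and apply \eqref{e:zero} and \eqref{e:odd}. The remainder is $\Op(h^{-C}\tau^{5/2})$, which proves the first claim when $c_2$ is small. In this expansion the polynomial for SY is the average of those for EP and RT. Together with Lemma \ref{l:smooth}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
We write $\approx$ for equality up to $\Op(h^{-C}\{\tau^2/w+\tau^{5/2}w^C\})$. Choosing first $c_1$ and then $c_2$ small makes this error $O(n^{-1/2-c})$. By Lemma \ref{l:quant}(i), Taylor's formula and \eqref{e:odd},
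\begin{equation}\label{e:taylor}
\EE[W\{\chi(T^+)-\chi(T^-)\}]\approx\EE[Wg(R)]+\EE[W\{\Gamma(y)-\Gamma(-y)\}],
\end{equation}
where $\Gamma(y)=\chi'(R+y)\Xi_I(y)+\frac12\chi''(R+y)b_I(y)^2$.

\medskip\noindent\emph{Step 1: making the residuals near the quantile independent.}
Let $\T=\{t:|X_t|\le2w\}$, whose expected size is $n_0=4w/\tau^2$. Put $\eta_t^\circ=\xi$ for $t\in\T$ and $\eta_t^\circ=\eta_t$ otherwise. Let $\G$ be generated by the $\eta_t^\circ$. Given $\G$, the $X_t$ with $t\in\T$ are independent and uniform on $[-2w,2w]$.

By Lemma \ref{l:vol}(iii), changing one of these $X_t$ changes the indicator-free coordinates of $V$ by $\Op(w/n)$. The bounded differences inequality and Lemma \ref{l:exp}(i) therefore provide a $\G$-measurable $u^\circ$ with $u-u^\circ\prec\tau^3w^C$. For $t\in\T$ with $t>m$, a Taylor expansion gives
\begin{equation}\label{e:aff}
X_t=\hat X_t+\lambda D_t'u+n^{-1/2}\{\hat X_t\Lin_t(u)+\Even_t(u)\}+\Op(w^C/n).
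\end{equation}
Define modified points by this equation without its remainder, with $u^\circ$ in place of $u$ and with $D_t,H_t$ computed from $\eta^\circ$. Send the other points to $\pm\infty$. The sign is that of $X_t$ if $t>m$, and that of $\xi-e_t$, computed from $\eta^\circ$, if $t\le m$. Compute $W$, $y$, $S$ and $\pi_A$ from $\eta^\circ$ as well.

We claim that these modifications change $R$, $\Xi_I$ and $b_I$ by $\Op(\tau^3w^C)$ in $L^1$. The points with $t>m$ and $t\notin\T$ lie outside $[-w,w]$ and keep their side. The first and last $m$ indices matter only on an event of probability $\Op(\tau^2w^C)$, and then by $\Op(\tau^2w^C)$.

Call $t\in\T$ exceptional if another index of $\T$ precedes it within $m$ steps. There are $\Op(w^2)$ exceptional points, each moved by $\Op(\tau^2w^C)$. The other points of $\T$ move by $\Op(\tau^3w^C)$. So $\hat x$ moves by $\Op(\tau^2w^C)$, and only by $\Op(\tau^3w^C)$ unless an exceptional point lies within $\Op(\tau^2w^C)$ of it. For a given $t$, the modified $\hat x$ lies between two adjacent order statistics of the other points. Their distance is $\Op(\tau^2)$, and given $\G$ they are independent of $X_t$. Hence the last event has probability $\Op(\tau^2w^C)$. The claim follows from Lemma \ref{l:quant}(ii). From now on $N$, $\hat x$ and $B$ refer to the modified points.

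\medskip\noindent\emph{Step 2: the order statistic.}
Given $\G$, the finite modified points are independent, and each is uniform on an interval that contains $[-w,w]$. On $[-w,w]$ we can therefore write
\[
N(x)=\rho(x-\bar x)+Y(x),\qquad\EE[Y(x)|\G]=0,
\]
with $\G$-measurable $\rho$ and $\bar x$. Put $\bar Z=\EE[Z_n|\G]$, $\Delta_0=|\T|/n_0-1$ and $\Delta_1=n_0^{-1}\sum_{t\in\T}D_t-\Omega$. By concentration, $\Delta=(\Delta_0,\Delta_1')'\prec\tau/\sqrt w$. Summing \eqref{e:aff} over $\T$ gives, up to $\Op(\tau^3w^C)$ in $L^1$,
\begin{equation}\label{e:rho}
\rho=1+\Delta_0+n^{-1/2}\Lin(u),\qquad \rho\bar x=\bar Z-\lambda(\Omega+\Delta_1)'u+n^{-1/2}\Even(u).
\end{equation}
Summing the covariances of the indicators gives, for $-w\le x\le x'\le w$,
\begin{equation}\label{e:cov}
\Cov[Y(x),Y(x')|\G]=\tau^2\frac{(2w+x)(2w-x')}{4w}+\Op\Big(\tau^2\frac{1+|x|+|x'|}{w}+\tau^3w^C\Big).
\end{equation}
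Put $e=\hat x-\bar x$ and $Y_\pm=Y(\pm w)$. Since $N(\hat x)=\tau^2/2$, concentration gives $e\prec\tau\sqrt w$ and then $e=-Y(\bar x)+\Op(\tau^{3/2}w^C)$. By \eqref{e:cov},
\begin{equation}\label{e:second}
\EE[e^2|\G]\approx\tau^2w,\qquad w^{-1}\EE[e(Y_\pm+\rho e)|\G]\approx\tau^2/2 .
\end{equation}

The mean of $e$ requires an exact formula. Let $\G'$ enlarge $\G$ by recording whether each point lies below, in or above $[-w,w]$. Given $\G'$, the $M$ points in this interval are independent and uniform on it, and $\hat x$ has a known rank $j$ among them. Here $N(-w)=-\tau^2(j-\frac12)$ and $N(w)=\tau^2(M-j+\frac12)$. Consequently
\[
\EE[\hat x|\G']=w\,\frac{2j-M-1}{M+1}=w\,\frac{2\rho\bar x-Y_+-Y_-}{2\rho w+Y_+-Y_-+\tau^2}.
\]
Expand the ratio to second order in $Y_\pm$. The linear terms are centered given $\G$. The leading quadratic term is $(Y_+^2-Y_-^2)/(4\rho^2w)$, whose conditional mean is $\approx0$ by \eqref{e:cov}. The remaining terms are $\bar x$ up to $\approx$. Thus
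\begin{equation}\label{e:first}
\EE[e|\G]\approx0 .
\end{equation}

\medskip\noindent\emph{Step 3: the first term of \eqref{e:taylor}.}
By Taylor expansion, $R=\hat x+\lambda D_{n+1}'u+n^{-1/2}\Even(\hat x,u)+\Op(n^{-1})$. So we may replace $R$ by $\bar R+e$, with $\bar R$ being $\G$-measurable. By \eqref{e:second} and \eqref{e:first}, the variable $e_0=(Z_n-\bar Z)/\rho$ has the same first two conditional moments as $e$, up to $\approx$. Hence $\EE[Wg(R)]\approx\EE[Wg(\bar R+e_0)]$. Now \eqref{e:rho} gives, in $L^1$,
\[
\bar R+e_0\approx R_0+\Delta'\Lin(V)+n^{-1/2}\Even(V).
\]
For every function $\psi$ as in Lemma \ref{l:par} that is even in $v$,
\begin{equation}\label{e:delta}
\EE[\psi(V,S)\Delta]\approx0 .
\end{equation}
Indeed, $\Delta$ is an average over $t$ of variables that are bounded in $L^1$ and depend only on $\eta_{t-m},\dots,\eta_t$. Condition on these innovations and on the last $m$, and apply Lemma \ref{l:par}. What remains is a function of $S$. For all but $O(m)$ values of $t$, the $t$th variable is centered and independent of $S$. This proves \eqref{e:delta}.

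Expand $g$ around $R_0$. The function $g'(R_0)\Lin(V)$ is even, the function $g'(R_0)\Even(V)$ is odd, and $|\Delta|^2\approx0$. By \eqref{e:delta}, Lemma \ref{l:par} and \eqref{e:zero},
\begin{equation}\label{e:term1}
\EE[Wg(R)]\approx(1-\gamma)\EE[W].
\end{equation}

\medskip\noindent\emph{Step 4: the second term of \eqref{e:taylor}.}
Given $\G'$ and $\hat x$, there are $j-1$ independent uniform points on $[-w,\hat x]$ and, independently, $M-j$ on $[\hat x,w]$. Write $x^\pm=\max(\pm x,0)$. The binomial mean and covariance give, for $x,x'\ne0$,
\begin{align}
\EE[B(x)|\G',\hat x]&\approx\frac{\tau^2}{2}\sgn x+(\rho-1)x+x^+\frac{Y_++\rho e}{w-\hat x}+x^-\frac{Y_-+\rho e}{w+\hat x},\label{e:Bmean}\\
\EE[B(x)B(x')|\G',\hat x]&\approx\frac{\tau^2}{2}\big(|x|+|x'|-|x-x'|\big).\label{e:Bcov}
\end{align}
In \eqref{e:Bcov} we used that the mean \eqref{e:Bmean} is $\Op(\tau/\sqrt w)$. The right-hand side of \eqref{e:Bcov} is $\tau^2$ times the covariance of a two-sided standard Brownian motion. Let $v_I(y)$ and $\bar Q(y)$ be the expectations of $b_I(y)^2$ and $Q_I(y)$ when $B$ is replaced by such a motion; the latter does not depend on $I$. By \eqref{e:nu}, the conditional means of $b_I^2$, $b_Ib_I'$ and $Q_I$ are $\approx\tau^2v_I$, $\tau^2v_I'/2$ and $\tau^2\bar Q$, respectively.

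We turn to the linear term $-b_I$ of $\Xi_I$. We have $\int x\,d\nu_{\pm y}=\pm y/\varsigma^2+\Op(\tau^2)$. So the part $(\rho-1)x$ of \eqref{e:Bmean} enters $\Gamma(y)-\Gamma(-y)$ as
\[
-(\rho-1)\,\frac{y}{\varsigma^2}\,\{\chi'(R+y)+\chi'(R-y)\}.
\]
As in Step 3, we may replace $e$ by $e_0$ and then $R$ by $R_0$. The braces are even in $V$. By \eqref{e:rho}, \eqref{e:delta} and Lemma \ref{l:par}, this part has weighted mean $\approx0$.

For the last two parts of \eqref{e:Bmean}, expand in $e$ and use \eqref{e:second} and \eqref{e:first}:
\[
\EE\Big[\chi'(\bar R+e+y)\frac{Y_\pm+\rho e}{w\mp\hat x}\,\Big|\,\G\Big]\approx\frac{\tau^2}{2}\chi''(\bar R+y).
\]
These parts thus combine into a multiple of $x^++x^-=|x|$. This is the only surviving term whose sign changes when $B(x)$ is replaced by $-B(-x)$. Put $\iota_{RT}=1$, $\iota_{EP}=-1$ and $\iota_{SY}=0$. We have shown that in \eqref{e:taylor} the variable $\Gamma(y)$ may be replaced by
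\begin{equation}\label{e:Gamma}
\frac{\tau^2}{2}\chi'(R_0+y)\Big\{v_I'+\bar Q-\frac{yv_I}{\varsigma^2}-\int\sgn x\,d\nu_y\Big\}
+\frac{\tau^2}{2}\chi''(R_0+y)\Big\{v_I-\iota_I\int|x|\,d\nu_y\Big\},
\end{equation}
and likewise at $-y$.

The first braces in \eqref{e:Gamma} are odd in $y$ and the second are even. Appendix \ref{s:calc} shows that both equal functions of the state up to $\Op(n^{-c})$, with $c$ independent of $c_1$ and $c_2$. By Lemma \ref{l:par}, the conditional means of $\chi'(R_0+y)$ and $\chi''(R_0+y)$ given $S$ are $p(y)$ and $-yp(y)/\varsigma^2$, up to $\Op(h)$. Hence the second term of \eqref{e:taylor} is
\begin{equation}\label{e:final}
\tau^2\,\EE\Big[Wp(y)\Big\{v_I'+\bar Q-\int\sgn x\,d\nu_y+\frac{y}{\varsigma^2}\Big(\iota_I\int|x|\,d\nu_y-2v_I\Big)\Big\}\Big]+O(n^{-1/2-c}).
\end{equation}
Appendix \ref{s:calc} identifies this expectation with $\EE[W(D)c_I(D)]+O(n^{-c})$. Together with \eqref{e:term1}, this proves \eqref{e:main}. The inequalities are also proved there.
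\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cal}]
By concentration, the empirical cdf of the residuals is within $\Op(n^{-1/2})$ of $F$ near $\xi$. So the estimate of $\lambda$ has error $\Op(n^{-1/4})$. The estimates of $\kappa$, $\Omega$, $J$ and $D_t$ have errors $\Op(n^{-1/2})$. Lemma \ref{l:vol}(iv) and the Lipschitz property noted in Appendix \ref{s:calc} give $\hat c_I-c_I(D_{n+1})\prec n^{-c}$.

By Lemma \ref{l:quant}(i) and \eqref{e:breg}, replacing $z$ by $\hat z$ adds $\mp\tau^2\varsigma\,c_I(D_{n+1})/(2\phi(z))+\Op(\tau^2n^{-c})$ to $T^\pm$. For small $c_2$, the proof of Lemma \ref{l:smooth} is unaffected. Since $p(y)=\phi(z)/\varsigma$, the new terms contribute $-\tau^2\EE[Wc_I(D_{n+1})]$ to \eqref{e:taylor}, up to $O(n^{-1/2-c})$. This cancels \eqref{e:final}.
\end{proof}

\subsection{Derivation of Analytical Expressions}\label{s:calc}

Put $L=\int|x|\,d\pi_A-\frac12\iint|x-x'|\,d\pi_Ad\pi_A$. By \eqref{e:Bcov}, $\bar Q(y)=\EE_y[ZL]$. A change in $Z$ translates $\pi_A$, so $\partial L/\partial Z=\int\sgn x\,d\pi_A$. Gaussian integration by parts in $Z$ gives
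\[
p(y)\EE_y[ZL]=p(y)\EE_y[\partial L/\partial Z]-\partial_y\{p(y)\EE_yL\},
\]
that is,
\[
\bar Q(y)-\int\sgn x\,d\nu_y=\frac{y}{\varsigma^2}\EE_yL-\partial_y\EE_yL .
\]
Compute $M_1,\dots,M_4$ for the moment with the empirical law of the $D_t$ and with the additional noise of variance $\tau^4$. At $y=z\varsigma$, formula \eqref{e:Bcov} then gives
\[
\int|x|\,d\nu_y=M_1,\qquad \EE_yL=M_1-\frac{M_2}{2},\qquad v_{RT}=v_{EP}=M_1-\frac{M_3}{2},\qquad v_{SY}=\frac{M_4-M_3}{4}.
\]
Since $\partial_y=\varsigma^{-1}\partial_z$, the factor multiplying $W$ in \eqref{e:final} is
\[
\frac{\phi(z)}{\varsigma^2}\Big\{z\Big((1+\iota_I)M_1-\frac{M_2}{2}-2v_I\Big)+\partial_z\Big(v_I-M_1+\frac{M_2}{2}\Big)\Big\}.
\]
For the three intervals this is \eqref{e:crt}--\eqref{e:csy}.

Given $D^{(1)}$ and $D^{(2)}$, each variable inside an absolute value in the definition of $M_j$ is normal, with a mean $a$ proportional to $z$ and a standard deviation $s$ free of $z$. Thus $M_j$ and $z\dot M_j$ are the averages of
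\[
\Psi(a,s)=\EE|a+sZ|\qquad\text{and}\qquad\dot\Psi(a,s)=|a|\{2\Phi(|a|/s)-1\}\in[0,\Psi(a,s)].
\]
Both functions are Lipschitz in $(a,s)$. In turn, $a$ and $s$ are locally Lipschitz in $d$, $D^{(1)}$, $D^{(2)}$ and the parameters, with polynomially growing constants. By Lemma \ref{l:vol}(iv), removing the noise and passing to the law of $D$ therefore costs $\Op(n^{-c})$. Lemma \ref{l:vol}(ii) then allows $D_{n+1}$ to be replaced by $D$ in the expectation. This completes the proof of \eqref{e:main}.

Finally we establish the signs. The inequality $c_{EP}<c_{RT}$ follows from $M_1>0$. Given $D^{(1)}$ and $D^{(2)}$, the normal variables in $M_2$ and $M_3$ have the same mean $a$. Their standard deviations satisfy $s_2\le\sqrt2\,s_3$, because $\Var[X-X']\le2(\Var X+\Var X')$. The function $\Psi$ is homogeneous of degree one and increasing in $|a|$ and $s$, and $2\Phi-1$ is concave on $[0,\infty)$. Hence
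\[
M_2\le\sqrt2\,M_3,\qquad \dot M_2\ge\dot M_3/\sqrt2,\qquad 0\le z\dot M_j\le M_j .
\]
It follows that
\[
\frac{z\varsigma^2}{\phi(z)}\,c_{RT}\ge\Big(1-\frac1{\sqrt2}\Big)\Big(z^2-\frac12\Big)M_3,\qquad
\frac{z\varsigma^2}{\phi(z)}\,c_{EP}\le-z^2(2M_1-M_3)-\frac{z^2-1}{2}M_2 .
\]
The variables $A_1(D^{(1)})$ and $A_2(D^{(2)})$ are independent with a common law. This law is nondegenerate, because $D$ has no atoms by the proof of Lemma \ref{l:vol}(iv). Therefore $0<M_3<2M_1$, and \eqref{e:sign} holds for $z\ge1$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beutner, E., A. Heinemann and S. Smeekes (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15, 2517--2565.
\item Beutner, E., A. Heinemann and S. Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. arXiv:1808.09125.
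\item Christoffersen, P. and S. Gon\c{c}alves (2005). Estimation risk in financial risk management. \emph{Journal of Risk} 7(3), 1--28.
\item Corradi, V. and E. M. Iglesias (2008). Bootstrap refinements for QML estimators of the GARCH(1,1) parameters. \emph{Journal of Econometrics} 144, 500--510.
\item Davydov, Yu. A., M. A. Lifshits and N. V. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Erd\H{o}s, L., A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} 14, 1837--1926.
\item Falk, M. and E. Kaufmann (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. \emph{Annals of Statistics} 19, 485--495.
\item Falk, M. and R.-D. Reiss (1989). Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates. \emph{Annals of Probability} 17, 362--371.
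\item F\'eray, V., P.-L. M\'eliot and A. Nikeghbali (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.
\item Francq, C. and J.-M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Francq, C. and J.-M. Zako\"ian (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\item Gribkova, N. V. and R. Helmers (2007). On the Edgeworth expansion and the $M$ out of $N$ bootstrap accuracy for a Studentized trimmed mean. \emph{Mathematical Methods of Statistics} 16, 142--176.
\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\item Heinemann, A. and S. Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.
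\item Jeong, M. (2017). Residual-based GARCH bootstrap and second order asymptotic refinement. \emph{Econometric Theory} 33, 779--790.
\end{list}

\end{document}
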